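# Streaming Stratified Random Sampling for Arbitrary Workloads: Θ(M log r) Records Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified random sampling (SRS) lets one small sample answer many aggregate queries. Nguyen et al. showed that on a stream with $r$ strata, a sampler that stays uniform within each stratum can lose a factor $\Omega(r)$ in the variance of a single query. We determine the loss when any unbiased sampler is allowed, the workload is any set of sum queries, and a sample is judged by its worst query.

To match the best offline allocation of $M$ records, $\Theta(M\log r)$ records are necessary and sufficient. More generally, for $m$ at least a constant times $M+r\log r$, the optimal variance ratio with $m$ records is $\Theta((M/m)\log r)$. Neither the stream length nor the number of queries enters the bound.

Our first algorithm refines the strata as data arrives, using their means and variances. Our second keeps no query statistics. It achieves the same bound against the expected largest variance estimate of the offline sample, and we show that some such change of benchmark is unavoidable. With $O(M\log M)$ records it matches the best stratification chosen in hindsight, even on distributed data.

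## 1 Introduction

An approximate query processing system stores a random sample and runs queries on it in place of the data. In stratified random sampling (SRS), the data is divided into $r$ strata, a budget of $M$ records is divided among them, and each stratum is sampled uniformly. For one query, the best division is Neyman allocation [2]. Nguyen, Shih, Srivastava, Tirthapura and Xu [1] extended it to strata that are too small to fill their share.

They also studied streams, where a discarded record cannot be recovered. They proved that a streaming sampler that is uniform within each stratum can have $\Omega(r)$ times the optimal variance. They gave a locally optimal algorithm, and left streaming restratification and distributed data as open directions.

This leaves open how much accuracy streaming really costs. Uniformity within the original strata is only one way to obtain unbiased estimates. Moreover, a single sum can be kept in a counter. A sample is worth storing because it serves a large workload, and every query in that workload needs an accurate answer.

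Workloads bring a difficulty of their own. Suppose that 100 strata have equal size and spread, and that each query so far meets only one of them. Equal allocation is then best. Now 100 more such strata arrive, and each is selected by a query that also selects stratum 1. At low sampling rates, stratum 1 now deserves ten times the allocation of a new stratum. The sampler could not have known which old stratum would be shared. We show that such surprises can accumulate to a factor $\log r$, and no further.

### 1.1 Our Contributions

We use two offline benchmarks, defined in Section 2.1. The first, $V$, is the largest variance of a query. The second, $W\ge V$, is the expected largest variance estimate of a query. They agree for one query, and are within a constant factor when individual records contribute little to the variance (Lemma 1).

**– Lower Bound for All Unbiased Samplers:** With $m$ records, every streaming sampler loses a factor $\Omega((M/m)\log r)$ against both benchmarks (Theorem 1). This holds with arbitrary correlations, negative weights and unlimited auxiliary memory.

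**– Optimal Streaming Restratification:** The algorithm `Restratify` matches this bound against $V$ (Theorem 2). Like the algorithm of [1], it keeps means and variances for its strata. Its output is an ordinary stratified sample of a refinement of the given strata.

**– Optimal Sampling without Statistics:** Statistics are too expensive for a large or infinite workload. Without them, a factor $\Omega(rM/m)$ against $V$ is unavoidable (Theorem 3). The algorithm `Transfer` nevertheless attains the optimal ratio against $W$, storing only records, integer weights and stratum counts (Theorem 4(a)).

**– Unknown Strata and Distributed Data:** Given no strata at all, `Transfer` competes with every partition of the data. Its samples can be merged along any tree (Theorem 4(b)).

| The sampler has | Offline benchmark | Records needed to match it |
|---|---|---|
| strata and statistics | $V$, best allocation | $\Theta(M\log r)$ |
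| strata only | $V$, best allocation | $\Omega(Mr)$ |
| strata only | $W$, best allocation | $\Theta(M\log r)$ |
| neither | $W$, best partition and allocation | $\Theta(M\log M)$ |

### 1.2 Related Work

Offline allocation for many queries has been studied in survey sampling [5] and in databases [4, 6]. On streams, VarOpt [7] is exactly optimal for the average variance of subset sums. Theorem 1 rules out such a result for the worst query of a general workload.

Apart from [1], the closest work is the structure-aware sampling of Cohen, Cormode and Duffield [8, 9]. They exploit the freedom to choose which records exchange weight, in order to improve range queries. Discrepancy-based summaries [10, 11] bound the error in terms of a function class or a kernel. To our knowledge, no earlier work compares a one-pass sampler with the best offline design for the worst query of an arbitrary workload.

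Several of our tools are borrowed. Pairwise exchange of weight and its negative correlation come from [12, 13]. Sampling from growing blocks is used in quantile sketches [14]. Our choice of pairs uses proportional fairness [15], which Im, Kulkarni and Munagala [16] applied to competitive scheduling. The tree adversary is in the spirit of online load balancing [17]. Theorem 4 relies on Park and Pham's theorem on selector processes [18].

## 2 Overview

### 2.1 Preliminaries

A *workload* $\mathcal F$ is a nonempty, possibly infinite, set of real functions on records. We assume that $\sup_{f}|f(x)|<\infty$ for each record $x$. The stream has $n$ records and is fixed in advance. We write $f_i$ for the value of $f$ on record $i$. Query $f$ asks for $\sum_i f_i$. Logarithms written $\log$ are to base 2.

**Streaming Samplers.** A sampler $\mathcal A$ with memory $m$ holds at most $m$ records between arrivals and never regains a discarded record. It outputs weights $w_i$ that vanish outside the held records and satisfy $\mathbb E w_i=1$. Thus $\sum_i w_if_i$ is unbiased for every function $f$, in the workload or not. Its cost is
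$$V(\mathcal A)=\sup_{f\in\mathcal F}\operatorname{Var}\Big(\sum_i w_if_i\Big).$$

**Offline Designs.** A *design* $\mathcal D$ of size $M$ partitions the records into at most $r$ strata $R_h$, of sizes $n_h$. It fixes integers $1\le s_h\le n_h$ with $\sum_h s_h\le M$, and independently draws a uniform $s_h$-subset $S_h$ of each stratum. Unless stated otherwise, records arrive labeled by stratum and $\mathcal D$ uses those strata.

Let $e_i^f$ be $f_i$ minus the mean of $f$ over the stratum of $i$. Define
$$Q(f)=\sum_h c_h\sum_{i\in S_h}(e_i^f)^2,\qquad c_h=\frac{n_h^2}{s_h^2}\cdot\frac{n_h-s_h}{n_h-1},$$
with $c_h=0$ when $s_h=n_h$. The variance of the stratified estimate of $\sum_i f_i$ is exactly $\mathbb EQ(f)$ [3, Theorem 5.3]. So $Q(f)$ is the unbiased variance estimate that uses the true stratum means. Our benchmarks are
$$V(\mathcal D)=\sup_f\mathbb EQ(f)\ \le\ W(\mathcal D)=\mathbb E\sup_f Q(f).$$
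We will use
$$c_h\le n_h^2/s_h^2,\qquad\text{and}\qquad c_h\ge n_h^2/(2s_h^2)\ \text{ if } s_h\le n_h/2.\tag{1}$$

**Lemma 1.** *If $|\mathcal F|=q$ and every term $c_h(e_i^f)^2$ is at most $\Delta>0$, then $W(\mathcal D)\le 2V(\mathcal D)+\Delta\ln q$.*

*Proof.* Exponential moments of a sum can only grow when sampling is done with replacement [19, Theorem 4]. Since $\exp(u)\le1+2u$ on $[0,1]$, we get $\mathbb E\exp(Q(f)/\Delta)\le\exp(2V(\mathcal D)/\Delta)$. Sum over $f$ and apply Jensen's inequality. ∎

**Target Rates.** Our upper bounds assume that
$$m\ge C_0(M+r\log 2r)\tag{2}$$
for a sufficiently large absolute constant $C_0$. The following quantities are used only in the analysis. Put
$$\Lambda=\frac m{128M},\qquad z_h=\frac m{128}\Big(\frac{s_h}M+\frac1r\Big).$$
Then $\sum_h z_h\le m/64$, $\ z_h\ge\Lambda s_h\ge2s_h$, and $z_h\ge\log 2r$.

Adapting the terms of [1], we call a stratum *bounded* if $n_h\le z_h$, and *abundant* otherwise. Let $I$ be the set of records in abundant strata. For $i\in I\cap R_h$, put $\pi_i=z_h/n_h$. By (1), every query satisfies
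$$\sum_{i\in I}\frac{(e_i^f)^2}{\pi_i}\le\frac{2V(\mathcal D)}\Lambda.\tag{3}$$

If $i\in I$ is the $j$th record to arrive in its stratum, put $\gamma_i=\pi_ij/m$. Then $j/(128rn_h)\le\gamma_i\le1$. Since $\sum_{j\le n_h}\ln(n_h/j)\le n_h$,
$$\sum_{i\in I}\pi_i\ln\frac1{\gamma_i}\le\sum_h z_h\big(1+\ln(128r)\big)=O(m\log 2r).\tag{4}$$

### 2.2 Solution Overview

When memory overflows, both algorithms move weight within a random pair of records. They choose the distribution of the pair so that every query gains at most $\delta$ in variance, for a number $\delta$ that they compute. It then suffices to bound the expected sum $T$ of these numbers.

The algorithms do not know the offline design, so they spread the moves fairly over all records (Section 3). Most records in memory are lighter than the offline design would make them, and most of those can be paired within their strata. Fairness guarantees progress comparable to using these unknown pairs. An entropy potential measures the progress, and (4) bounds its initial value.

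With statistics, (3) bounds the cost of the comparison pairs (Section 4). Without statistics, their cost depends on the random sample. We then have to control it for all queries and all times at once (Section 5).

## 3 Fair Sample Size Reduction

Consider $m+1$ objects and a nonempty set of *admissible* pairs. Each admissible pair $\{A,B\}$ has costs $D_{AB}(f)\ge0$, bounded over $f$. A pair is *free* if all its costs are zero. A nonnegative vector $x$ indexed by admissible pairs is *feasible* if
$$\sum_{\{A,B\}}x_{AB}D_{AB}(f)\le1\qquad\text{for all } f\in\mathcal F.$$
Write $d_A(x)=\sum_Bx_{AB}$.

**Definition 1.** When no pair is free, a *fair vector* is a feasible $x$ that maximizes $\sum_A\ln d_A(x)$. The sum runs over the objects that lie in some admissible pair.

A fair vector exists, because the feasible set is compact and contains a strictly positive vector. Finding it is a convex program with $O(m^2)$ variables and one linear constraint per query.

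**Lemma 2.** *Let $x$ be fair. Let $\{A_l,B_l\}$ be at least $m/4$ disjoint admissible pairs. Suppose that numbers $y_l>0$ satisfy $\sum_l y_lD_{A_lB_l}(f)\le H$ for all $f$. Then*
$$\sum_l\frac{d_{A_l}(x)}{y_l}\ge\frac m{32H}.$$

*Proof.* The vector $x'$ with value $y_l/H$ on pair $l$, and zero elsewhere, is feasible. The derivative of the objective at $x$ in direction $x'-x$ is nonpositive, so
$$\sum_A\frac{d_A(x')}{d_A(x)}\le m+1\le2m.$$
Hence $\sum_l y_l/d_{A_l}(x)\le2mH$. By Cauchy–Schwarz, the sum in the statement is at least $(m/4)^2/(2mH)$. ∎

## 4 Streaming SRS for a Workload

### 4.1 A Lower Bound for All Unbiased Samplers

**Observation 1.** *If a set $G$ has $u$ records in the final sample in expectation, then $\sum_{i\in G}\operatorname{Var}w_i\ge|G|^2/u-|G|$. If $\mathcal F$ contains every function that is $\pm1$ on $G$ and zero on the other records, then $V(\mathcal A)\ge\sum_{i\in G}\operatorname{Var}w_i$.*

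Indeed, $1=(\mathbb Ew_i)^2\le\Pr(i\text{ is held})\,\mathbb Ew_i^2$, and the first claim follows by convexity. The second follows by averaging over independent uniform signs.

**Theorem 1.** *Let $8\le r\le M$ and $m\ge1$. There is a workload such that, for every sampler $\mathcal A$ with memory $m$, some stream with at most $r$ strata has a design $\mathcal D$ of size $M$ with $W(\mathcal D)>0$ and*
$$V(\mathcal A)=\Omega\Big(\frac{M\log r}m\Big)\,W(\mathcal D).$$

*Proof.* Let $b=\lfloor\sqrt{r/2}\rfloor\ge2$ and $n_0=2\max(m,M)$. Take the complete $b$-ary tree of depth $b$, and give each non-root node a batch of $n_0$ records. A query chooses a root-to-leaf path. It takes arbitrary values $\pm1$ on the records of that path, and is zero elsewhere.

The stream has $b$ rounds. Round $t$ *expands* a node $v_t$ by sending the batches of its $b$ children, each as a new stratum. There are $b^2\le r$ strata in total. The node $v_1$ is the root.

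Let $m_v(t)$ be the expected number of records of batch $v$ held after round $t$. Once the batch has arrived, this number is nonincreasing in $t$. It is positive by unbiasedness. Give node $v$ the length $1/m_v(t)$, and give the root length zero. Let $\ell_t$ be the greatest length of a path from the root in the tree sent so far, with $\ell_0=0$. Let $v_{t+1}$ be the unexpanded node at the end of such a path. These choices depend only on expectations, so they define a fixed stream.

*The streaming variance.* Let $0\le s<t\le b$, and let $v$ be a child of $v_{s+1}$. Lengths never decrease, so $\ell_t\ge\ell_s+1/m_v(t)$. Summing over $s$ and $v$ gives
$$m\ge\sum_v m_v(t)\ge b\sum_{s<t}\frac1{\ell_t-\ell_s}.$$
Average this over $t=1,\dots,b$. For a given gap $d$, there are $b+1-d$ differences $\ell_{s+d}-\ell_s$, and their sum is at most $d\ell_b$. By Cauchy–Schwarz,
$$m\ge\sum_{0\le s<t\le b}\frac1{\ell_t-\ell_s}\ge\sum_{d=1}^b\frac{(b+1-d)^2}{d\,\ell_b}\ge\frac{b^2\ln b}{8\,\ell_b}.$$
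The last step keeps only the terms with $d\le b/2+1$.

Apply Observation 1 to the batches of a longest path. Since $m_v(b)\le n_0/2$,
$$V(\mathcal A)\ge\frac{n_0^2}2\,\ell_b\ge\frac{n_0^2b^2\ln b}{16m}.$$

*The offline design.* Put $s_0=\lfloor M/(2b^2)\rfloor\ge M/(4b^2)$. Allocate $bs_0$ records to each of the $b-1$ expanded non-root nodes, and $s_0$ to every other batch in the stream. The total is at most $2b^2s_0\le M$.

A path meets at most $b-1$ expanded batches and at most one other batch of the stream. On these batches $|e_i^f|\le2$, and elsewhere $e_i^f=0$. By (1), every query and every sample satisfy
$$Q(f)\le4n_0^2\Big(\frac{b-1}{bs_0}+\frac1{s_0}\Big)\le\frac{32n_0^2b^2}M.$$
No batch is fully sampled, so $W(\mathcal D)>0$. The ratio $V(\mathcal A)/W(\mathcal D)$ is at least $M\ln b/(512m)$. ∎

The offline design knows which few batches are shared by many queries, and protects them cheaply. A streaming sampler must hedge over batches of every age. The cost of doing so is a harmonic sum.

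### 4.2 `Restratify`: Optimal Streaming SRS

The algorithm partitions each stratum into *cells*. A cell $A$ stores one representative, of weight $|A|$. It also stores the mean $\mu_A(f)$ and variance $\sigma_A^2(f)$ of each query, with divisor $|A|$.

To *merge* cells $A$ and $B$, combine their statistics. Keep the representative of $A$ with probability $|A|/(|A|+|B|)$, and otherwise that of $B$. The cost of the pair is
$$D_{AB}(f)=\sum_{i\in A,\,j\in B}(f_i-f_j)^2=|A||B|\big(\sigma_A^2+\sigma_B^2+(\mu_A-\mu_B)^2\big).$$

If $\nu$ records of a stratum have arrived, a cell of that stratum is *small* when its size is below $\nu/m$. Two cells are admissible if they lie in the same stratum, neither is small, and $\lfloor\log|A|\rfloor=\lfloor\log|B|\rfloor$.

> **Algorithm 1: `Restratify`, processing one record.**
> 1. Make the record a new cell.
> 2. While its stratum has two small cells, merge them.
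> 3. If there are $m+1$ cells, merge one admissible pair. Take a free pair if one exists, and set $\delta=0$. Otherwise compute a fair vector $x$, set $\delta=1/\sum x_{AB}$, and take $\{A,B\}$ with probability $\delta x_{AB}$.

**Theorem 2.** *Assume (2). Conditioned on its cells, `Restratify` holds one independent uniform record from each cell. For every workload, every stream with at most $r$ strata, and every design $\mathcal D$ of size $M$,*
$$V(\texttt{Restratify})=O\Big(\frac{M\log 2r}m\Big)\,V(\mathcal D).$$

*Proof.* The choice of merges never depends on the representatives, which gives the first claim. Given the cells, the estimate is therefore unbiased. Its variance $\sum_A|A|^2\sigma_A^2(f)$ equals the sum of $(f_i-f_j)^2$ over unordered pairs of records in a common cell. So the overall variance is the expected total cost of all merges.

*Cost of Step 2.* A small cell exists only if $n_h>m$, and such a stratum is abundant. Just after the last Step 2 merge involving record $i$, its cell has size below $2n_h/m\le2/\pi_i$. So Step 2 joins $i$ to at most $2/\pi_i$ other records. Within a stratum,
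$$(f_i-f_j)^2\le2(e_i^f)^2+2(e_j^f)^2.\tag{5}$$
By (3), the total cost of Step 2 is at most $8V(\mathcal D)/\Lambda$.

*Cost of Step 3.* By feasibility, one such merge has expected cost at most $\delta$ for each query. It remains to bound $\mathbb ET$, where $T=\sum\delta$.

For a cell in an abundant stratum, put $a_A=\sum_{i\in A}\pi_i$, and call the cell *light* if $a_A\le1$. Each stratum, bounded or abundant, has at most $z_h$ cells that are not light. It has at most one small cell, and its other cells fall into at most $\log m+2$ size classes. By (2), $r(\log m+3)\le m/4$. Hence among $m+1$ cells there are at least $m/4$ disjoint admissible pairs of light cells. In particular, Step 3 is well defined.

Write these pairs with $|A_l|\ge|B_l|$, and put $y_l=1/a_{A_l}$. By (5) and (3),
$$\sum_l y_lD_{A_lB_l}(f)\le2\sum_{i\in I}\frac{(e_i^f)^2}{\pi_i}\le H:=\frac{4V(\mathcal D)}\Lambda.$$
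If no pair is free, Lemma 2 gives $\sum_l a_{A_l}d_{A_l}(x)\ge m/(32H)$.

Let $A(i)$ be the cell of record $i$, counting future records as singletons. With $\ln^+=\max(\ln,0)$, define
$$\Phi=\sum_{i\in I}\pi_i\ln^+\frac2{\max(a_{A(i)},\gamma_i)}.$$
This potential is nonnegative and never increases. By (4), it starts at $O(m\log 2r)$.

The cell $A_l$ is not small, so $\gamma_i\le a_{A_l}\le1$ for all its records. It is merged with probability $\delta d_{A_l}(x)$. In that case it grows by a factor of at least $3/2$, and the terms of its records fall by at least $a_{A_l}\ln(3/2)$ in total. So $\Phi$ falls in expectation by at least $\delta m\ln(3/2)/(32H)$. Summing over the steps gives $\mathbb ET=O(H\log 2r)$. ∎

## 5 Streaming SRS without Statistics

`Restratify` stores two numbers per cell and query. We now remove these statistics. Call a sampler *local* if it learns about the workload only through the restrictions $\{f|_K:f\in\mathcal F\}$, where $K$ consists of the held records and the arriving one.

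### 5.1 A Lower Bound for Local Samplers

**Theorem 3.** *Let $r\ge2$ and $M\ge2r$. For every local sampler $\mathcal A$ with memory $m$, there are a workload, a stream with $r$ strata, and a design $\mathcal D$ of size $M$ such that*
$$V(\mathcal A)\ge\frac{rM}{32m}\,V(\mathcal D)>0.$$

*Proof.* Take $r$ strata of $n_0\ge r^5m+M$ records each. Let $\mathcal F_0$ consist of all $\{0,\pm1\}$-valued functions with at most two nonzero values. Choose a uniform stratum and a uniform $r$-subset $G$ of it. Let $\mathcal F_G$ consist of $\mathcal F_0$ and all $\{0,\pm1\}$-valued functions supported in $G$.

With the same coins, the runs on $\mathcal F_0$ and $\mathcal F_G$ agree until three records of $G$ are seen together. The run on $\mathcal F_0$ is independent of $G$ and sees at most $rn_0m^2$ triples. Each triple lies in $G$ with probability at most $(r/n_0)^3$. So the runs differ with probability at most $r^4m^2/n_0^2$.

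The run on $\mathcal F_0$ ends with at most $m/n_0$ records of $G$ in expectation. Hence, for some fixed $G$, the run on $\mathcal F_G$ ends with at most $m/n_0+r^5m^2/n_0^2\le2m/n_0$ of them in expectation. Observation 1 gives $V(\mathcal A)\ge r^2n_0/(4m)$.

Offline, allocate $\lfloor M/2\rfloor$ records to the stratum of $G$ and $\lfloor M/(2r)\rfloor$ to each other stratum. By (1), every $f\in\mathcal F_G$ has
$$\mathbb EQ(f)\le\sum_h\frac{n_0}{s_h}\sum_{i\in R_h}f_i^2\le\frac{8rn_0}M.\qquad∎$$

The variance in this example comes from records that a sample almost never contains. The benchmark $W$ measures the variance that is visible in a sample. We show next that a local sampler can compete with it.

### 5.2 `Transfer`: An Optimal Local Sampler

The algorithm keeps a *pool* of at most $m$ weighted records. All pairs are admissible, with costs $D_{ij}(f)=(f_i-f_j)^2$. Put $u_{ij}=\min(w_i,w_j)$.

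> **Algorithm 2: `Transfer`, inserting one weighted record.**
> Add the record to the pool. While the pool has $m+1$ records:
> 1. Take a free pair if one exists, and set $\delta=0$. Otherwise compute a fair vector $x$, set $\delta=1/\sum(x_{ij}/u_{ij}^2)$, and take $\{i,j\}$ with probability $\delta x_{ij}/u_{ij}^2$.
> 2. Toss a fair coin to move weight $u_{ij}$ from $i$ to $j$, or from $j$ to $i$.
> 3. Discard any record of weight zero.

Each iteration discards a record with probability at least $1/2$. The weights are nonnegative integer martingales with constant sum, so the sampler is unbiased.

Without stratum labels, each record enters the pool with weight 1. Two pools are merged by inserting the records of one into the other.

With labels, we add a *block stage*. The records of each stratum are cut into consecutive blocks. A block closes as soon as its length $\beta$ is at least $\nu/m$, where $\nu$ counts the records of the stratum so far. Reservoir sampling keeps one uniform record of the open block, with weight $\beta$. This record enters the pool when the block closes. The output consists of the pool and the representatives of the open blocks.

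**Theorem 4.** *Assume (2), and fix any workload and stream.*

*(a) With at most $r$ labeled strata and the block stage, `Transfer` has memory $m+r$, and every design $\mathcal D$ of size $M$ on those strata satisfies*
$$V(\texttt{Transfer})=O\Big(\frac{M\log 2r}m\Big)\,W(\mathcal D).$$

*(b) Without labels, `Transfer` has memory $m$, and every design $\mathcal D$ of size $M$ on any partition into at most $r$ strata satisfies*
$$V(\texttt{Transfer})=O\Big(\frac{M\log m}m\Big)\,W(\mathcal D).$$
*This also holds when the data is split among sites whose pools are merged along any fixed tree.*

A design of size $M$ has at most $M$ strata. So in (b), $m=O(M\log 2M)$ records suffice to match every design of size $M$. Theorem 1 with $r=M$ shows that this is optimal.

### 5.3 Analysis of `Transfer`

The blocks depend only on the labels, so we may draw all their representatives in advance. This gives initial weights $w^0$ with $\mathbb Ew_i^0=1$. In case (b), every block is a single record. We then list the iterations of all pools in order. A record outside the active pool keeps its weight. The analysis uses only that each iteration acts on $m+1$ records of positive weight, so it covers merges as well.

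**Lemma 3.** *Let $g_i$, for $i$ in a set $J$, be nondecreasing concave functions on $[0,\infty)$ with $g_i(0)=0$. Then $\prod_{i\in J}g_i(w_i)$ is a supermartingale, with initial expectation at most $\prod_{i\in J}\mathbb Eg_i(w_i^0)$.*

*Proof.* Condition on the chosen pair. If at most one endpoint is in $J$, apply Jensen's inequality. If both are, their two factors move in opposite directions with the coin. The expectation of their product is then at most the product of their expectations, and Jensen's inequality applies to each.

Initially, the product is zero if two members of $J$ share a block. Otherwise its factors are independent. ∎

Next we replace the offline design by independent sampling with bounded terms. Fix any $U>14W(\mathcal D)/\Lambda$.

**Lemma 4.** *There are rates $p_i\in[\pi_i,1]$, for $i\in I$, with the following properties. The rates that differ from $\pi_i$ sum to at most 1. With*
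$$t_i^f=(e_i^f/p_i)^2,\qquad N(a)=\sup_f\sum_{i\in I}a_it_i^f,$$
*every $t_i^f$ is at most $2U$. If $\xi$ has independent Bernoulli$(p_i)$ entries, then $\mathbb EN(\xi)\le3U$.*

*Proof.* Let $X$ contain each $i\in I$ independently with probability $\pi_i$. Put $Z=\sup_f\sum_{i\in X}(e_i^f/\pi_i)^2$. We first show that $\mathbb EZ\le U$.

Let $X_h=|X\cap R_h|$ and $Y=\max(1,\max_hX_h/z_h)$. For $y\ge6$, the Chernoff bound gives
$$\Pr(X_h\ge yz_h)\le2^{-yz_h}\le(2r)^{-y}.$$
Hence $\Pr(Y\ge y)\le2^{-y}$ for $y\ge 6$, and $\mathbb EY\le7$.

In each abundant stratum, obtain $S_h$ from $X\cap R_h$ by deleting or adding uniformly random records until its size is $s_h$. In bounded strata, draw $S_h$ independently. Given the counts $X_h$, these sets have the law of the offline sample. They are therefore independent of $Y$.

Given $X$, a record $i\in X\cap R_h$ stays in $S_h$ with probability at least $s_h/(Yz_h)$. By (1), $c_hs_h/(Yz_h)\ge\Lambda/(2Y\pi_i^2)$. Hence
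$$Z\le\frac{2Y}\Lambda\,\mathbb E\big[\sup_fQ(f)\,\big|\,X\big],\qquad\text{and so}\qquad\mathbb EZ\le\frac{14W(\mathcal D)}\Lambda\le U.$$

Put $\theta_i=\sup_f(e_i^f/\pi_i)^2$, and call $i$ an *outlier* if $\theta_i>2U$. By Markov's inequality, $X$ has no outlier with probability at least $1/2$. So an outlier $i$ is the only outlier in $X$ with probability at least $\pi_i/2$. These events are disjoint, and $Z\ge\theta_i$ on the event for $i$. Thus $\sum\pi_i\theta_i\le2U$, summed over the outliers.

Set $p_i=\pi_i\sqrt{\theta_i/(2U)}$ for outliers, and $p_i=\pi_i$ otherwise. Then all $t_i^f\le2U$. An outlier has $p_i\le\pi_i\theta_i/(2U)$, so the outlier rates sum to at most 1. The outliers therefore contribute at most $2U$ to $\mathbb EN(\xi)$, and the other records contribute at most $U$. ∎

The weights of the algorithm are dependent, and the workload may be too large for a union bound. We use the following result.

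**Park–Pham Theorem** [18, Theorem 1.2]. *There is an absolute constant $L\ge1$ with the following property. Let $\Omega$ be a finite set and $0<\rho<1$. Let $\Psi(E)=\sup_t\sum_{\omega\in E}t_\omega$, where $t$ ranges over a family of nonnegative vectors. Let $\Omega_\rho$ contain each element independently with probability $\rho$, and assume $0<\mathbb E\Psi(\Omega_\rho)<\infty$. Then there is a family $\mathcal G$ of subsets of $\Omega$, with $\sum_{G\in\mathcal G}\rho^{|G|}\le1/2$, such that every $E$ with $\Psi(E)\ge L\,\mathbb E\Psi(\Omega_\rho)$ contains a member of $\mathcal G$.*

For $i\in I$, put $a_i=p_iw_i$ and $\bar a_i=\min(a_i,1)$. Let $\kappa=12L+4\ge16$.

**Definition 2.** For an integer $\lambda\ge1$, a state is *$\lambda$-good* if $N(\bar a)\le\kappa\lambda U$ and fewer than $m/8$ records have $a_i>\lambda$.

**Lemma 5.** *The probability that some state of the run is not $\lambda$-good is at most $\lambda^{-8}+2^{1-\lambda}$.*

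*Proof.* By Lemma 3, a multilinear polynomial $P(a)$ with nonnegative coefficients is a nonnegative supermartingale, with initial expectation at most $P(p)$. By the maximal inequality, it ever reaches a value $v>0$ with probability at most $P(p)/v$. We give one polynomial for each condition.

*Heavy records.* Take the elementary symmetric polynomial of degree $k=\lceil m/8\rceil\ge8$. Since $\sum_ip_i\le m/64+1\le m/48$, its value at $p$ is at most $(3\sum_ip_i/k)^k\le1$. It exceeds $\lambda^k$ whenever $k$ records have $a_i>\lambda$. So this happens with probability at most $\lambda^{-8}$.

*The value of $N$.* We may assume that some $t_i^f$ is nonzero. Put $\rho=\frac12\min_ip_i$, and let $\Omega$ consist of $k_i=\lceil p_i/\rho\rceil$ copies of each $i\in I$. For $E\subseteq\Omega$, let $\Psi(E)$ be the value of $N$ on the indicator vector of the records with a copy in $E$. This has the form required above: take the supremum over $f$ and over the choices of one copy per record.

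Record $i$ has a copy in $\Omega_\rho$ with probability at most $2p_i$. Keep each such record with probability $1/2$. Convexity and monotonicity of $N$ then give $\mathbb E\Psi(\Omega_\rho)\le2\,\mathbb EN(\xi)\le6U$. Let $\mathcal G$ be the Park–Pham family. Every $E$ with $\Psi(E)\ge6LU$ contains one of its members.

Define
$$P(a)=\sum_{(G_1,\dots,G_\lambda)}\ \prod_{i\text{ with a copy in }G_1\cup\dots\cup G_\lambda}\frac{a_i}{k_i}.$$
The sum runs over tuples of pairwise disjoint members of $\mathcal G$ whose union has at most one copy of each record. Since $p_i/k_i\le\rho$, we have $P(p)\le2^{-\lambda}$. It remains to show that $N(\bar a)>\kappa\lambda U$ implies $P(a)\ge1/2$.

Choose $f$ with $\mu:=\sum_i\bar a_it_i^f>\kappa\lambda U$. Form a random set $E$ as follows: independently for each $i$, with probability $\bar a_i$, include one uniform copy of $i$. The sum of $t_i^f$ over $E$ has mean $\mu>16U$ and variance at most $2U\mu$. By Chebyshev's inequality, with probability at least $1/2$ it exceeds $\mu/2>\lambda(6L+2)U$.

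Each term is at most $2U$. In this event, greedy splitting therefore gives $\lambda$ disjoint subsets of $E$, each with sum at least $6LU$. Each contains a member of $\mathcal G$, so $E$ contains the union of one of the tuples above. The expected number of such tuples is $P(\bar a)$. Hence $P(a)\ge P(\bar a)\ge1/2$. ∎

We use one potential for each $\lambda$:
$$\psi_\lambda(a)=\int_0^a\ln^+\frac{2\lambda+1/m}{y+1/m}\,dy,\qquad\Phi_\lambda=\sum_{i\in I}\psi_\lambda(a_i).$$
The function $\psi_\lambda$ is concave and nondecreasing, so each term of $\Phi_\lambda$ is a supermartingale. The integrand is at most $\ln(1+2\lambda m)$ and at most $\ln^+(2\lambda/y)$. Therefore
$$\psi_\lambda(a)\le\min\Big\{2\lambda,\ \ a\ln(1+2\lambda m),\ \ a\big(1+\ln^+(2\lambda/a)\big)\Big\}.\tag{6}$$

**Lemma 6.** *An iteration that starts in a $\lambda$-good state lowers $\Phi_\lambda$ in expectation by at least $\delta m/(384\kappa\lambda^2U)$.*

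*Proof.* We may assume that no pair is free. Call a pool record *light* if $i\in I$ and $a_i\le\lambda$. For such a record put $y_i=(a_i+1/m)/p_i^2$.

The change in $a_i$ has mean zero and variance $p_i^2\delta d_i(x)$, and the new value lies in $[0,2a_i]$. For a light record, $\psi_\lambda''\le-1/(2(a_i+1/m))$ inside this interval. So its term falls in expectation by at least $\delta d_i(x)/(4y_i)$.

At most $m/64+m/8$ pool records are not light. Pair the light records within the strata of $\mathcal D$, leaving at most $r\le m/4$ unpaired. This gives at least $m/4$ disjoint pairs $\{i,j\}$, which we write with $y_i\le y_j$. By (5), every query satisfies
$$\sum_{\text{pairs}}y_i(f_i-f_j)^2\le2\sum_{i\text{ light}}\Big(a_i+\frac1m\Big)t_i^f\le2\big(\lambda N(\bar a)+4U\big)\le3\kappa\lambda^2U.$$
Apply Lemma 2 with $H=3\kappa\lambda^2U$. ∎

*Proof of Theorem 4.* Let $\Gamma=\log 2r$ in case (a) and $\Gamma=\log m$ in case (b).

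*The initial potential.* Let $\varphi_\lambda$ be the initial expectation of $\Phi_\lambda$. We claim that
$$\varphi_\lambda=O(\lambda m\Gamma).\tag{7}$$
In case (b), this follows from the second bound in (6). In case (a), there are three kinds of records.

- The blocks that never close contribute at most $2\lambda r$, by the first bound.
- The outliers contribute at most $\ln(1+2\lambda m)$, by the second bound.
- Any other record $i\in I$ lies in a closed block of some length $\beta$, with $\pi_i\beta\ge\gamma_i$. By the third bound, it contributes $\psi_\lambda(\pi_i\beta)/\beta\le\pi_i(1+\ln(2\lambda/\gamma_i))$.

Now (4) gives (7).

Expand $\Phi_\lambda^2$. Use $\psi_\lambda\le2\lambda$ for the diagonal terms and Lemma 3 for the others. By optional stopping, every stopping time $\tau$ satisfies
$$\mathbb E\big[\Phi_\lambda(\tau)^2;\ \tau<\infty\big]\le2\lambda\varphi_\lambda+\varphi_\lambda^2=O\big((\lambda m\Gamma)^2\big).\tag{8}$$

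*The sum $T=\sum\delta$.* Put $\tau_0=0$. For $g\ge1$, let $\tau_g$ be the first time at which the state is not $2^{g-1}$-good. These times are nondecreasing. They are infinite for large $g$, because all weights are at most $n$. By Lemma 5, $\Pr(\tau_g<\infty)=O(2^{-8g})$.

Every iteration that starts in $[\tau_g,\tau_{g+1})$ starts in a $2^g$-good state. Apply Lemma 6 on each such interval, and then Cauchy–Schwarz with (8):
$$\mathbb ET\le\sum_{g\ge0}\frac{384\kappa\,4^gU}m\,\mathbb E\big[\Phi_{2^g}(\tau_g);\ \tau_g<\infty\big]=O(U\Gamma)\sum_{g\ge0}4^g\cdot2^g\cdot2^{-4g}=O(U\Gamma).$$

*The variance.* Fix $f\in\mathcal F$. The estimate $\sum_iw_if_i$ is a bounded martingale. An iteration on a free pair does not change it. Any other iteration has conditional variance $\delta\sum x_{ij}(f_i-f_j)^2\le\delta$. So the final variance is at most $\operatorname{Var}(\sum_iw_i^0f_i)+\mathbb ET$.

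In case (b), the first term is zero. In case (a), only blocks of length $\beta\ge2$ contribute to it. Such a block did not close at length $\beta-1$, so $n_h>m$ and $\beta\le2n_h/m\le2/\pi_i$. It contributes at most $\beta\sum_i(e_i^f)^2$, summed over the block. By (3), the first term is at most $4V(\mathcal D)/\Lambda$.

Letting $U$ decrease to $14W(\mathcal D)/\Lambda$ completes the proof. ∎

## 6 Conclusions

For the worst query of a workload, the price of streaming in stratified sampling is $\Theta(\log r)$. The linear loss found in [1] disappears once strata may be refined, but no unbiased sampler avoids the logarithm. Against the expected largest variance estimate, the optimal bound needs no query statistics. Against the best stratification in hindsight, the price for that benchmark is $\Theta(\log M)$, on streams and on distributed data.

Our results concern memory. We have not optimized the constants, and each reduction solves a convex program whose cost depends on the workload. Three questions remain: (1) fast updates for specific workloads, such as range queries; (2) the optimal ratio as a function of the number of queries; and (3) the corresponding bounds for sliding windows.
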